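# Quadratic-loss agnostic learning of stabilizer states in polynomial time and every local dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let ρ be an arbitrary mixed state of qudits with total dimension D, and let F be its largest overlap with a pure stabilizer state. For every fixed η > 0 we find a pure stabilizer of overlap at least $F^{2+\eta}$, using copies and time polynomial in $\log D$ and $1/F$. The local dimensions may be even, composite, unequal or exponentially large, and the polynomial does not depend on them. The previous polynomial-time guarantee was $F^{C}$, with an unspecified constant C, for pure qubit inputs. In the same generality we give a polynomial-time improper learner with overlap $F-\varepsilon$. We also give a proper learner with overlap $F-\varepsilon$ that runs in polynomial time whenever the least prime factor of D is at least a fixed positive power of $1/F$. The main step recovers a subgroup from a set correlated with it, losing only a factor $1+\eta$ in the exponent of the correlation. A level set of the Weyl coefficients has correlation about $F^2$ with the optimal stabilizer group, and coherent conditioning converts the recovered subgroup into a state with essentially the same exponent.

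**Keywords.** Stabilizer states; agnostic tomography; mixed states; composite dimension; entropy polarization.

**Mathematics Subject Classification (2020).** 81P45, 68Q12, 11B30.

## 1 Introduction and results

Our main conclusion is that polynomial time suffices to find a stabilizer state whose overlap is essentially the square of the optimum. This holds for mixed inputs in all local dimensions, and the exponent is new even for pure qubit states.

Consider n qudits of dimensions $d_1,\dots,d_n\ge2$, given in binary, and put $D=d_1\cdots d_n$. For a density operator ρ write

$$F=F_{\rm stab}(\rho)=\max_s\langle s|\rho|s\rangle ,$$

where s ranges over pure stabilizer states. Logarithms are natural unless a base is shown.

**Theorem 1.1 (Proper learner with quadratic loss).** *Fix η > 0. Given $0<\tau\le1$, $0<\delta<1$ and independent copies of any ρ with $F\ge\tau$, an algorithm returns, with probability at least $1-\delta$, a pure stabilizer tableau s with*

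$$\langle s|\rho|s\rangle\ \ge\ F^{2+\eta}.$$

*Copies, gates and classical time are bounded by a polynomial in $\log D$, $\tau^{-1}$ and $\log(2/\delta)$ that depends only on η.*

Thus the minimization defining the magic monotone $-\log F$ has a $(2+\eta)$-approximation with these resources. The same tools give additive guarantees.

**Theorem 1.2 (Additive error).** *Let ρ be arbitrary and $0<\varepsilon,\delta<1$. Each of the following can be done with probability at least $1-\delta$. All constants and degrees are absolute.*

*(a) Without a promise, find a unit vector φ with $\langle\phi|\rho|\phi\rangle\ge F-\varepsilon$, in time $\mathrm{poly}(\log D,\varepsilon^{-1},\log(2/\delta))$. The vector is a superposition of $\mathrm{poly}(1/\varepsilon)$ elements of one orthonormal stabilizer basis.*

*(b) Given $F\ge\tau$, find a pure stabilizer of overlap at least $F-\varepsilon$, using $\mathrm{poly}(\log D,\tau^{-1},\varepsilon^{-1},\log(2/\delta))$ copies and gates. Classical time is at most such a polynomial times*

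$$\exp\big(O(L^2/\log p)\big),\qquad L=\log(2/\tau),$$

*where p is the least prime factor of D.*

The structural input is classical. A *weight* on a finite abelian group V is a nonzero function $f:V\to[0,1]$. Write $f(E)=\sum_{x\in E}f(x)$, $|f|=f(V)$ and $\mu_f=f/|f|$. A *sampler* draws from $\mu_f$. A *coin* takes x and accepts with probability $f(x)$. For subgroups S and T define

$$k(f,S)=\min_{c\in V/S}\log\frac{|f|\,|S|}{f(c)^2},\qquad \operatorname{dist}(S,T)=\log\frac{|S|\,|T|}{|S\cap T|^2}. \tag{1}$$

Note that $k(1_T,S)=\operatorname{dist}(S,T)$. The next theorem therefore finds a subgroup that is almost as close to S as the input weight is.

**Theorem 1.3 (Nearly lossless subgroup recovery).** *Fix η > 0. There is a randomized algorithm that takes $K\ge2$, a product of cyclic groups V, and a sampler and coin for a weight f on V. It runs in time $\mathrm{poly}_\eta(K,\log|V|)$ and outputs generators of a subgroup T. For each subgroup S with $k(f,S)\le\log K$, with probability at least $1/\mathrm{poly}_\eta(K,\log|V|)$,*

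$$\operatorname{dist}(S,T)\le(1+\eta)\log K+O_\eta(1).$$

**Prior work and quantitative increment.** Chen, Gong, Ye and Zhang [2] introduced stabilizer bootstrapping, a proper additive-error learner for mixed qubit states. Qi, Xu, Feng and Li [3] treated pure states in odd-prime dimension. Schubr [1] treated mixed states in odd-prime dimension and removed p from the exponent. These algorithms are quasipolynomial in $1/\tau$, and the two qudit time bounds are at least polynomial in p.

Arunachalam and Dutt [5] asked for overlap $\tau^C$ in polynomial time, a task they call self-correction. Arunachalam, Dutt, Grewal and Gupte [4] achieved this for pure qubit states, and also obtained an improper additive-error learner. They did so by making the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [6] algorithmic; see also [8]. Theorem 1.1 replaces their constant C by $2+\eta$ and removes the restrictions to pure states and qubits.

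The sampler-and-coin model, its closure under sums and fibers, and the use of a random walk to correct a sampler come from [4]. The sum-and-fiber martingale is modeled on Arıkan's polarization [11], which Abbe, Sandon, Shashkov and Viazovska [12] connected to the Freiman–Ruzsa theorem.

**Operation model and parameters.** We use independent copies, Weyl unitaries, swap tests, and coherent joint measurements of commuting Weyl operators on at most six copies. Standard Fourier-transform circuits implement each to error ζ with $\mathrm{poly}(\log D,\log(1/\zeta))$ qubit gates, so we treat them as exact. Subgroup and tableau computations over finite abelian groups take polynomial time [14]. Every loop is capped, so the resource bounds also hold when a promise fails.

**Table 1.** Stabilizer learning at arbitrary overlap, with confidence factors omitted.

| Source | Input / local dimension | Output and overlap | Time |
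|---|---|---|---|
| [2] | Mixed / 2 | Proper, $F-\varepsilon$ | $e^{O(L^2)}\mathrm{poly}(n,1/\varepsilon)$ |
| [1] | Mixed / odd prime | Proper, $F-\varepsilon$ | $e^{O(L^2)}\mathrm{poly}(n,p,1/\varepsilon)$ |
| [4] | Pure / 2 | Proper, $\tau^C$ | $\mathrm{poly}(n,1/\tau)$ |
| [4] | Pure / 2 | Improper, $F-\varepsilon$ | $\mathrm{poly}(n,1/\varepsilon)$ |
| Theorem 1.1 | Mixed / any | Proper, $F^{2+\eta}$ | $\mathrm{poly}_\eta(\log D,1/\tau)$ |
| Theorem 1.2(a) | Mixed / any | Improper, $F-\varepsilon$ | $\mathrm{poly}(\log D,1/\varepsilon)$ |
| Theorem 1.2(b) | Mixed / any | Proper, $F-\varepsilon$ | $e^{O(L^2/\log p)}\mathrm{poly}(\log D,1/\tau,1/\varepsilon)$ |

Sections 3 and 4 prove Theorem 1.3. Section 5 uses it to find a basis in which the target is sparse. Section 6 derives Theorem 1.2 from that basis. Section 7 applies Theorem 1.3 a second time and proves Theorem 1.1.

## 2 Weyl conventions and entropy inequalities

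Let $G=\prod_i\mathbb Z_{d_i}$. In the quantum sections $V=G\times\widehat G$. For $u=(a,\xi)$ and $v=(a',\xi')$ put

$$W_u|g\rangle=\xi(g)|g+a\rangle,\qquad W_uW_v=\xi(a')W_{u+v},\qquad [u,v]=\xi(a')/\xi'(a).$$

The pairing is alternating and nondegenerate, so $|T||T^\perp|=D^2$ for every subgroup T. A subgroup U is *isotropic* if $U\subseteq U^\perp$, and *Lagrangian* if equality holds. An isotropic subgroup extends to a Lagrangian by repeatedly adjoining an element of $U^\perp\setminus U$.

The joint eigenspaces of an isotropic U are its *codes*. There are $|U|$ of them, each of dimension $D/|U|$. Their projectors have the form $|U|^{-1}\sum_{u\in U}\lambda_uW_u$ with $|\lambda_u|=1$, and $V/U^\perp$ permutes them simply transitively. Pure stabilizer states are the codes of Lagrangians. We write S for the Lagrangian of a stabilizer state s.

**Lemma 2.1 (Projection).** *Let U be isotropic and $j=[U:U\cap S]$. Exactly j code projectors Π of U have $\Pi s\ne0$, and they form one S-orbit. For each of them, $\sqrt j\,\Pi s$ is a stabilizer state.*

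*Proof.* By Weyl orthogonality, $\langle s|\Pi|s\rangle$ is $|U|^{-1}$ times a character sum over $U\cap S$. It therefore equals 0 or $1/j$. The vector $\Pi s$ is a joint eigenvector of $U+(S\cap U^\perp)$. This group is Lagrangian because $|S\cap U^\perp|=D^2/|S+U|=D/j$. The same count shows that S-orbits have size j. □

**Lemma 2.2 (From a subgroup to a code).** *Let $T\le V$, $U=T\cap T^\perp$ and $j=[U:U\cap S]$. Then*

$$j^2D/|U|\le e^{\operatorname{dist}(S,T)}.$$

*Proof.* The group $I=(T\cap S)+U$ is isotropic, lies in T and has order $j|T\cap S|$. Since $I\cap T^\perp=U$,

$$|I|\le|T\cap I^\perp|=D^2/|T^\perp+I|=|T||U|/|I|.$$

Hence $j^2|T\cap S|^2\le|T||U|$, which is the claim. □

As in [1], set

$$\chi(x)=\operatorname{Tr}(\rho W_x),\qquad A(x)=D^{-1}\operatorname{Tr}(\rho W_x\rho W_x^\dagger).$$

Expanding ρ in Weyl operators shows that A is an even probability law and that

$$A\le 1/D,\qquad \sum_xA(x)[u,x]=|\chi(u)|^2,\qquad \sum_x|\chi(x)|^2\le D. \tag{2}$$

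Averaging conjugations over S dephases ρ in the basis of S. Hence $A(S)\ge\langle s|\rho|s\rangle^2$.

Write H for Shannon entropy. The Ruzsa distance is $d[X;Y]=H(X'-Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies. It is nonnegative and satisfies the triangle inequality. Also $d[X;X]=0$ only if X is uniform on a coset. We use these facts and three standard inequalities [6, 9, 10]:

- **(E1)** For independent X, Y, Z: $H(X+Y+Z)-H(X+Y)\le H(X+Z)-H(X)$.
- **(E2)** If Z is independent of the pair $(X,Y)$: $H(X+Y)\le H(X+Z)+H(Y-Z)-H(Z)$.
- **(E3)** If each of X and Y determines Z: $H(X,Y)+H(Z)\le H(X)+H(Y)$.

Let $u_S$ be uniform on a subgroup S, and put

$$\Delta_S(X)=2d[X;u_S]=H(X\bmod S)+\big(\log|S|-H(X\mid X\bmod S)\big). \tag{3}$$

Both terms are nonnegative, so $|H(X)-\log|S||\le\Delta_S(X)$. Moreover $\Delta_S(u_T)=\operatorname{dist}(S,T)$. Thus dist is a metric and $\operatorname{dist}(S,T)\le\Delta_S(X)+\Delta_T(X)$.

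## 3 An entropy estimate for unit dilates

In this section and the next, V is any nontrivial finite abelian group and N is its exponent. A *unit* is an element of $(\mathbb Z/N)^\times$. For bounded N the following lemma is a consequence of [6, 7]. We need a constant independent of N, and obtain one by adapting their decrement method.

**Lemma 3.1 (Unit dilates).** *There is an absolute $C_0$ such that every V-valued X admits a subgroup T with*

$$\Delta_T(X)\le C_0\,d[X;tX]$$

*for at least half of the units t.*

*Proof.* If $t_*$ maximizes $d[X;tX]$, then $d[X;t_*X]\le d[X;tX]+d[X;t_*t^{-1}X]$ for every t. So at least half of the units attain half the maximum. It suffices to find T with $d[X;u_T]=O(\mathbb E_t\,d[X;tX])$.

An *ensemble* is a finitely supported random probability law on V. Entropies and distances of ensembles are averages over independently drawn laws. An ensemble is *balanced* if multiplication by any unit preserves its distribution. Write $\theta(\mathbf X)=d[\mathbf X;\mathbf X]$ and $c=2^{-12}$.

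*Claim.* For every balanced $\mathbf X$, with $\theta=\theta(\mathbf X)$, there is a balanced $\mathbf Y$ such that $\theta(\mathbf Y)\le(1-c)\theta$ and $d[\mathbf X;\mathbf Y]\le333\,\theta$.

Assume the claim and iterate it from $\mathbf X_0$, the law of $tX$ for a random unit t. Here $\theta_0=\mathbb E_t\,d[X;tX]=d[X;\mathbf X_0]$. We obtain ensembles $\mathbf X_i$ with $\theta_i\to0$ and $d[\mathbf X_0;\mathbf X_i]=O(\theta_0)$. By Markov's inequality, some law $Y_i$ of $\mathbf X_i$ has $d[Y_i;\mathbf X_0]=O(\theta_0)$ and $d[Y_i;\mathbf X_i]\le3\theta_i$. Then $d[Y_i;Y_i]\le6\theta_i$. Any limit point of the $Y_i$ is uniform on a coset and lies within $O(\theta_0)$ of X, as required.

It remains to prove the claim. Let $X_0,X_0',X_1,X_2,\dots$ be independent draws from $\mathbf X$. All entropies below are conditional on the drawn laws. Put $h=H(X_0)$.

*Step 1: sums and fibers.* The balanced ensembles $\mathbf X^+=X_1+X_2$ and $\mathbf X^-=(X_1\mid X_1-X_2)$ have entropies $h\pm\theta$. Each is within $3\theta/2$ of $\mathbf X$, by (E1) for the first and by dropping the conditioning for the second. With $\Sigma=X_1-X_2+X_3-X_4$,

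$$2h+2\theta=H(\Sigma)+H(X_1+X_3\mid\Sigma)\ge H(\Sigma)+H(X_1+X_3\mid X_1-X_2,\,X_3-X_4).$$

This says that $\theta(\mathbf X^+)+\theta(\mathbf X^-)\le2\theta$.

Apply + twelve times in succession, and separately apply − twelve times. As long as both children at each step have self-distance above $(1-c)\theta$, the excess over $(1-c)\theta$ at most doubles at each step. The self-distances then stay at most $2\theta$. A first child with self-distance at most $(1-c)\theta$ is therefore within $36\theta$ of $\mathbf X$ and proves the claim. If there is no such child, then with $m=2^{12}-1$,

$$H(X_0+\dots+X_m)\le h+24\theta,\qquad H(X_0\mid X_1-X_0,\dots,X_m-X_0)\ge h-24\theta. \tag{4}$$

*Step 2: arbitrary coefficients.* Put $\mathbf x=(X_1,\dots,X_m)$. For $a\in(\mathbb Z/N)^m$ define

$$\alpha(a)=H(X_0+a\cdot\mathbf x)-h,\qquad \beta(a)=H(\mathbf x+aX_0)-mh=I(X_0;\mathbf x+aX_0).$$

By (4) and balance, both are at most $24\theta$ when every entry of a is a unit. By monotonicity, the same holds for 0/1 vectors. If every entry of u is a unit, then

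$$\alpha(a+u)\le\alpha(a)+\alpha(u)+\theta,\qquad \beta(a+u)\le\beta(a)+\beta(u)+\theta.$$

For the first, apply (E2) to $(X_0+a\cdot\mathbf x,\ u\cdot\mathbf x,\ X_0')$ and then (E1). For the second, apply (E2) to $(\mathbf x+aX_0,\ uX_0,\ uX_0')$ and then (E1), noting that $x\mapsto ux$ is injective.

By the Chinese remainder theorem, every residue is 0 or 1 plus a sum of two units. Therefore $\alpha(a),\beta(a)\le74\theta$ for all a.

*Step 3: a random change of basis.* Let M be uniform in $GL_m(\mathbb Z/N)$. Put $Y=M\mathbf x$ and $h_r=H(Y_r\mid Y_{<r},M)$. The bound on α gives $h_1\le h+74\theta$.

For fixed M let $b=M^{-1}e_m$. Then $M(\mathbf x+bX_0)=(Y_{<m},Y_m+X_0)$, so $H(Y_{<m})+h\le mh+\beta(b)$. Hence $h_m\ge h-74\theta$.

The rows of M are exchangeable, so $h_r-h_{r+1}=I(Y_r;Y_{r+1}\mid Y_{<r},M)\ge0$. For some r this quantity, which we call ι, is at most $148\theta/(m-1)\le\theta/27$.

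*Step 4: the decrement.* Put $\Omega=(M,Y_{<r})$, $P=Y_r$ and $Q=Y_{r+1}$. Let $P'$ be a conditionally independent copy of P given $(\Omega,Q)$ and the drawn laws. Then $H(P,Q,P'\mid\Omega)=3h_r-2\iota$. Invariance of M under row operations gives $H(P+tQ\mid\Omega)=h_r$ for every t.

Each of $(P+tQ,\,P'+Q)$ and $(P,P')$ determines $P-tP'$, and together they determine $(P,Q,P')$. By (E3),

$$H(P-tP'\mid\Omega)\le4h_r-(3h_r-2\iota)=h_r+2\iota.$$

Let $P_\omega$ be the law of P given $(\Omega,Q)$ and the drawn laws. Its mean entropy is $h_r-\iota\ge h-74\theta$. Consequently

$$\mathbb E_\omega\mathbb E_t\,d[P_\omega;tP_\omega]\le3\iota\le\theta/9,\qquad \mathbb E_\omega\,d[P_\omega;\mathbf X]\le111\,\theta,$$

where the second estimate uses the bound on α. Choose ω for which both quantities are at most three times these bounds. The law of $tP_\omega$, for a random unit t, is the required ensemble $\mathbf Y$. □

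## 4 Polarization and nearly lossless subgroup recovery

Three moves turn a weight f into a weight $f'$. In each, t is a unit and $X,X'$ are independent draws from $\mu_f$. The *cost* of a move is the expected number of old oracle calls per new oracle call.

- **Sum.** Put $f'(y)=\mathbb E\,f(t^{-1}(y-X))$. Then $|f'|=|f|$ and $\mu_{f'}$ is the law of $X+tX'$. The formula supplies a coin. The cost is $O(1)$.
- **Fiber.** Draw $y=X+tX'$ once and put $f'(x)=f(x)f(t^{-1}(y-x))$. Then $\mu_{f'}$ is the law of X given $X+tX'=y$. Two old coins give the new coin, and rejection gives the sampler. The cost is $O(|f|/|f'|)$.
- **Boost.** For $j\ge1$ put $f'=1-(1-f)^{2^j}$. The coin is an OR of $2^j$ old coins. To sample, draw $x\sim\mu_f$ and a uniform $i\in\{0,\dots,2^j-1\}$, and accept if i coins at x all reject. The cost is $O(4^j)$.

The algorithm is a random walk. Each step takes one of five options with equal probability:

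1. a sum with uniform t;
2. a fiber with uniform t;
3. a fiber with $t=-1$;
4. a boost with $\Pr(j)=2^{-j}$;
5. stop.

The walk never computes an entropy. Call a property of weights *k-reachable* from f if there is a prefix-free family of move sequences such that:

- each has $O(1)$ moves, whose costs multiply to $e^{O(k)}$;
- each ends at a weight with the property;
- the walk from f follows one of them with probability at least $e^{-O(k)}$.

Implied constants in this section may depend on the fixed accuracy parameters.

For a random variable X supported where $f>0$, write

$$\mathrm{KL}(f,X)=\mathrm{KL}(X\,\|\,\mu_f),\qquad \ell(f,X)=\mathbb E\log\frac1{f(X)}=\mathrm{KL}(f,X)+H(X)-\log|f|. \tag{5}$$

**Lemma 4.1 (Polarization).** *Fix $0<\epsilon\le1/10$, let k be sufficiently large in terms of ϵ, and let $b>0$. Suppose*

$$\mathrm{KL}(f,X)+\Delta_S(X)\le k,\qquad \ell(f,X)\le k,\qquad \mathrm{KL}(f,X)\le b.$$

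*Then the following property of $f'$ is k-reachable from f. There is a subgroup T such that, with $u=\log(|f'|/|T|)$,*

$$\max_{c\in V/T}\frac{f'(c)}{|T|}\ge e^{-3\epsilon k},\qquad u+\operatorname{dist}(S,T)\le(1+5\epsilon)k,\qquad u\le\frac{16b}\epsilon+3\epsilon k. \tag{6}$$

*Proof.* We define an auxiliary process on pairs $(f,X)$ and then compare it with the walk. Put $\Phi=\mathrm{KL}(f,X)+\Delta_S(X)$. A pair has *failed* if $\Phi>(1+\epsilon)k$. It has *finished* if it has not failed and $\Delta_T(X)\le\epsilon^2k$ for some subgroup T. The process halts in both cases.

At any other pair, Lemma 3.1 shows that at least half of the units satisfy

$$H(X+tX')-H(X)=d[X;-tX]\ge\epsilon^2k/C_0, \tag{7}$$

where $X'$ is an independent copy of X. Choose t uniformly among these units and toss a fair coin. On heads, apply the sum to f and replace X by $X+tX'$. On tails, draw y from the law of $X+tX'$, take the fiber of f at y, and replace X by $(X\mid X+tX'=y)$.

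*The process finishes.* The map $(X,X')\mapsto(X+tX',X)$ is a bijection. By the chain rules, KL and $H(X)$ are martingales. Also

$$H\big((X+tX')\bmod S\big)+H(X\bmod S\mid X+tX')\le2H(X\bmod S).$$

Since $\Delta_S(X)=2H(X\bmod S)+\log|S|-H(X)$, it follows that Φ is a nonnegative supermartingale. The probability of ever failing is at most $1/(1+\epsilon)\le1-\epsilon/2$.

Before failure, $|H(X)-\log|S||\le2k$. By (7), any run of $\lceil5C_0/\epsilon^2\rceil$ consecutive heads halts the process. So after a number of steps depending only on ϵ, it has finished with probability at least $\epsilon/4$. Truncate it at that time. By Markov's inequality, the final KL exceeds $16b/\epsilon$ with probability at most $\epsilon/16$.

*Costs are bounded.* A sum at most doubles KL, and it raises $H(X)$ by $d[X;-tX]\le\Delta_S(X)$. By (5) it raises ℓ by at most $\Phi\le2k$. A fiber doubles ℓ in expectation. Its value of $\log(|f|/|f'|)$ has mean equal to the ℓ of the corresponding sum.

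Hence the final ℓ and the logarithm of the total cost have expectation $O(k)$. Both are $O(k)$ outside an event of probability $\epsilon/16$. We retain a prefix-free family $\mathcal E$ of finished paths with probability at least $\epsilon/8$.

*The walk follows such a path.* At each step, the divergence of the auxiliary choice from the walk's choice is at most $\log5+4k$. The first term pays for the move type and t. The second pays for y, whose divergence is at most $2\,\mathrm{KL}$. The path divergence is therefore $O(k)$. Data processing gives

$$\log\frac1{\Pr_{\rm walk}(\mathcal E)}\le\frac{O(k)+\log2}{\Pr_{\rm aux}(\mathcal E)}=O(k).$$

*One boost completes the proof.* Let $(f,X)$ be the endpoint of a retained path, with subgroup T. Define the integer $J\ge1$ by $2^{-J}<f(X)\le2^{1-J}$. Since $\mathbb EJ=O(k)$, we have $H(J)=O(\log k)\le\epsilon^2k$. For each possible value j put

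$$u_j=\log(2^j|f|/|T|),\qquad v_j=\log|T|-H(X\mid X\bmod T,\,J=j)\ge0.$$

Some coset of T contains at least $e^{-v_j}|T|$ points with $2^jf>1$. In particular $u_j\ge-v_j$. By (3) and (5),

$$\mathbb Eu_J\le\mathrm{KL}+2\epsilon^2k,\qquad \mathbb Ev_J\le2\epsilon^2k.$$

Choose j with $u_j+v_j/\epsilon\le\mathrm{KL}+3\epsilon k$. Then $u_j\le\mathrm{KL}+3\epsilon k$. Also $(1/\epsilon-1)v_j\le(1+4\epsilon)k$, so $v_j\le2\epsilon k$. Finally $j\log2\le u_j+\ell+\epsilon^2k=O(k)$, so this boost has probability $e^{-O(k)}$ and cost $e^{O(k)}$.

The boosted weight is at most $2^jf$ everywhere, and at least $1/2$ where $2^jf>1$. This gives the first bound in (6) and $u\le\mathrm{KL}+3\epsilon k$. The other two follow from $\operatorname{dist}(S,T)\le\Delta_S(X)+\epsilon^2k$ and the bounds on Φ and KL. □

Lemma 4.1 makes the weight dense on one coset, but most of its mass may lie elsewhere. The next lemma either removes much of that mass or finds structure in it.

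**Lemma 4.2 (Contraction).** *For $0<\eta\le1$ there are $\theta>0$ and $k_0$ with the following property. If $k=k(f,S)\ge k_0$, one can k-reach a weight $f'$ for which some subgroup $S'$ satisfies*

$$k':=k(f',S')\le(1-\theta)k,\qquad \operatorname{dist}(S,S')\le(1+\eta)(k-k').$$

*Proof.* Set $\epsilon_2=\eta/100$, $\theta=\epsilon_2/200$ and $\epsilon_1=\theta/24$. Let X have law $\mu_f$ conditioned on a minimizing coset in (1). Then $\mathrm{KL}(f,X)+\Delta_S(X)+\ell(f,X)=k$. Apply Lemma 4.1 with $\epsilon_1$ to obtain $f_1$, T and u.

Write $\gamma_c=f_1(c)/|T|$ for $c\in V/T$, so that $\sum_c\gamma_c=e^u$. Some coset $c_0$ has $\alpha:=\gamma_{c_0}\ge e^{-3\epsilon_1k}$. In particular $u\ge-3\epsilon_1k$. Put $\beta=e^{-u}\sum_c\gamma_c^2$.

*Case 1: $\beta\le e^{-2\theta k}$.* Take a fiber with $t=-1$, giving $f_y(x)=f_1(x)f_1(x-y)$. For y uniform in T,

$$\mathbb E\,f_y(c_0)=\alpha^2|T|,\qquad \mathbb E\,|f_y|=\beta e^u|T|.$$

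At least an $\alpha^2/2$ fraction of these y have $f_y(c_0)\ge\alpha^2|T|/2$. At most an $\alpha^2/4$ fraction have $|f_y|>4\beta e^u|T|/\alpha^2$. Call y good if it is in the first set and not the second.

The walk draws y with probability $|f_y|/|f_1|^2$. So it draws a good y with probability at least $\alpha^4e^{-2u}/8$, and the cost is then $O(e^u/\alpha^2)$. For good y and $S'=T$,

$$k'\le\log(16\beta e^u/\alpha^6)\le u-2\theta k+19\epsilon_1k.$$

By (6), $k'+\operatorname{dist}(S,T)\le(1-\theta)k$. Both conclusions follow.

*Case 2: $\beta>e^{-2\theta k}$.* Put $r=\log(2/\beta)\le3\theta k$. Call c heavy if $\gamma_c\ge e^{-r}$. Since β is the $\mu_{f_1}$-average of $\gamma_c\le1$, heavy cosets carry mass at least $e^{-r}$. There are at most $e^{u+r}$ of them.

Let X have law $\mu_{f_1}$ conditioned on their union. On each heavy coset,

$$\big(\log|T|-H(X\mid c)\big)+\mathbb E\big[\log(1/f_1(X))\mid c\big]=\log(1/\gamma_c)\le r.$$

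Both terms on the left are nonnegative. Hence $\mathrm{KL}(f_1,X)\le r$, $\ell(f_1,X)\le r$ and $\Delta_T(X)\le u+2r$.

Apply Lemma 4.1 to $(f_1,X,T)$ with accuracy $\epsilon_2$, bound $k_1=u+10\theta k\in[9\theta k,2k]$ and $b=3\theta k$. This yields $f'$, $S'$ and $u'$ with

$$k'\le u'+6\epsilon_2k_1\le(48\theta/\epsilon_2+18\epsilon_2)k\le k/2,$$

$$k'+\operatorname{dist}(S,S')\le\operatorname{dist}(S,T)+(1+11\epsilon_2)k_1\le(1+23\epsilon_2)k.$$

Since $k\le2(k-k')$, we get $\operatorname{dist}(S,S')\le(1+46\epsilon_2)(k-k')$. □

**Lemma 4.3 (Extraction).** *For each fixed $K_0$ there is a procedure with $\mathrm{poly}(\log|V|)$ time and oracle calls such that, whenever $k(f,S)\le\log K_0$, it outputs T with $\operatorname{dist}(S,T)=O(1)$ with probability at least $1/\mathrm{poly}(\log|V|)$.*

*Proof.* Let c be a minimizing coset in (1). Then $f(c)/|S|$, $\mu_f(c)$ and $|S|/|f|$ are all at least $1/K_0$. Let ν be $\mu_f$ conditioned on c. Put $\lambda=K_0^{-2}$ and

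$$g(x)=\mathbb E_{h\sim\nu}f(x+h),\qquad \Gamma(x)=g(x)\,\mathbb E_{t\in\mathbb Z/N}\,g(tx).$$

Here t ranges over all residues.

*Many elements of S have large Γ.* On S, the function g is an autocorrelation. It has nonnegative Fourier coefficients and mean $f(c)/|S|$. Thus $\mathbb E_{x\in S}\,g(x)g(tx)\ge\lambda$ for every t. The set $E=\{x\in S:\Gamma(x)\ge\lambda/2\}$ therefore has size at least $\lambda|S|/2$. A difference of two samples equals a given $x\in E$ with probability at least $\mu_f(c)g(x)/|f|\ge\lambda^2/(2|S|)$.

*Elements with large Γ generate little beyond S.* For all x we have $g(x)\le K_0f(x+c)/|S|$. Summing this upper bound over the cosets $x+S$ gives at most $K_0^2$. So the elements with $\Gamma(x)\ge\lambda/4$ lie in at most $R=4K_0^4$ cosets of S. Each has order at most R in $V/S$, because $\mathbb E_t\,g(tx)\le K_0^2/\operatorname{ord}(x+S)$. Their images generate a subgroup of $V/S$ of order at most $R^R$.

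*The procedure.* Draw $n_1=O(\lambda^{-3}\log|V|)$ differences x. Independently draw $n_2=O(\lambda^{-2}\log n_1)$ triples $(h_i,h_i',t_i)$, with $h_i,h_i'\sim\mu_f$ and $t_i$ uniform. For each x, estimate $\Gamma(x)$ by the fraction of i for which coins at $x+h_i$ and $t_ix+h_i'$ both accept. Let T be generated by those x whose estimate exceeds $3\lambda/8$.

With probability at least $K_0^{-2n_2}=1/\mathrm{poly}(\log|V|)$, all $h_i,h_i'$ lie in c. Given this, Hoeffding's inequality makes all errors smaller than $\lambda/8$ with probability at least $3/4$. Then $[T:T\cap S]\le R^R$, and every sampled element of E is kept.

While the sampled elements of E generate a group of order below $|E|/2$, each new difference at least doubles that order with probability at least $\lambda^3/8$. So with probability at least $3/4$ they generate a subgroup of index at most $4/\lambda$ in S. □

*Proof of Theorem 1.3.* We may assume $\eta\le1$. Run the walk until it stops, and apply Lemma 4.3 with $K_0=e^{k_0}$ to the final weight.

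Starting from $(f,S)$, apply Lemma 4.2 repeatedly until the value of k is below $k_0$, and then stop. The successive values decrease geometrically, so their sum is $O(\log K)$. The concatenated sequences thus have total probability $K^{-O(1)}$, and their costs multiply to $K^{O(1)}$. The distance bounds telescope to at most $(1+\eta)\log K$. Lemma 4.3 adds $O(1)$.

Let π be the resulting inverse-polynomial lower bound on the success probability. After any prefix of one of these sequences, oracle calls have polynomial expected cost. The running time, counted on the event that the walk follows one of them, therefore has expectation at most a polynomial R. Cap the run at $2R/\pi$ steps. This retains success probability at least $\pi/2$. □

If each oracle call is answered independently to within total variation ζ, the success probability drops by at most ζ times the number of calls. Sufficiently small inverse-polynomial errors are therefore harmless.

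## 5 Weighted measurements and a coarse stabilizer basis

We use the weighted measurement of [1, 13]. Let N be the exponent of G. Put $t_1=t_2=1$, and choose integers with $t_3^2+\dots+t_6^2=2N-2$. These can be found in randomized polynomial time [15].

Since $\sum_it_i^2\equiv0\pmod N$, the operators $R_u=\bigotimes_iW_{t_iu}$ form a representation of V. Their joint measurement on $\rho^{\otimes6}$ has an outcome $Y\in V$ with $\mathbb E[u,Y]=\prod_i\chi(t_iu)$.

Let B be the law of the difference of two independent outcomes. By (2), B is the law of $\sum_it_iX_i$ for independent $X_i\sim A$. Hence

$$B=A*A*B_0,\qquad B\le1/D,$$

where B is even and the law $B_0$ has nonnegative Fourier transform. If $\langle s|\rho|s\rangle\ge\tau$, then $B_0(S)\ge\tau^8$ and $B(S)\ge\tau^{12}$.

We can sample B and estimate $DA(x)$, whereas Theorem 1.3 needs a sampler and a coin for one weight. The proof below supplies them.

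**Proposition 5.1 (Coarse basis).** *There is an absolute $C_1$ and a procedure of time $\mathrm{poly}(\log D,\tau^{-1})$ that outputs a Lagrangian $S_1$. For each s with $\langle s|\rho|s\rangle\ge\tau$, with probability at least $1/\mathrm{poly}(\log D,\tau^{-1})$,*

$$[S:S\cap S_1]\le\kappa_0:=(2/\tau)^{C_1}.$$

*Proof. The weight.* Put $\lambda=\tau^2/4$. Swap tests on ρ and $W_x\rho W_x^\dagger$ estimate $DA(x)$ with error below $\lambda/2$, except with probability $\zeta'\le1/2$. Accept if the estimate exceeds $3\lambda/2$. Let $f_0(x)$ be the acceptance probability when $DA(x)\ge\lambda$, and zero otherwise. The test is a coin for $f_0$ up to error $\zeta'$, and

$$(DA-2\lambda)/2\le f_0\le DA/\lambda. \tag{8}$$

Draw $y_1,y_2\sim B$ once. Set $f(x)=f_0(x-y_1)f_0(x-y_2)$ and $a=\sum_{x\in S}B(x)f(x)$. Write $B_S=B1_S$, and use the unnormalized inner product on functions.

On S, the function DA is positive definite with mean $A(S)\ge4\lambda$. Thus $\langle B_S*B_S,DA\rangle\ge4\lambda B(S)^2$, and (8) gives $\langle B_S*B_S,f_0\rangle\ge\lambda\tau^{24}$. By Cauchy–Schwarz,

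$$\mathbb E[a\,1_{y_1,y_2\in S}]=\sum_xB_S(x)\,(B_S*f_0)(x)^2\ge(\lambda\tau^{24})^2=:2\pi.$$

So with probability at least π, both $y_i$ lie in S and $a\ge\pi$. On this event

$$f(S)\ge\pi D,\qquad |f|\le D/\lambda,\qquad k(f,S)\le\log\frac1{\lambda\pi^2}=O(L). \tag{9}$$

Let $\zeta>0$ be the desired sampling error. Put $M=1/(\lambda\pi)$ and $\gamma=\zeta\lambda\pi^2/(8M)$. Let Λ be the union of the cosets c of S with $f_0(c)<\gamma D$. Its complement consists of at most $R=1/(\lambda\gamma)$ cosets. Since $B\le1/D$,

$$\mathbb E[f(\Lambda)1_{y_2\in S}]\le\gamma|f_0|\le\gamma D/\lambda.$$

By Markov's inequality, with probability at least $\pi/2$ we have $a\ge\pi$, (9) and $\mu_f(\Lambda)\le\zeta/(4M)$. Assume this from now on.

*The sampler.* Draw $x\sim B$ until the coin for f accepts. Each attempt succeeds with probability at least π. The accepted point has density at most M with respect to $\mu=\mu_f$.

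From this point run a lazy chain. With probability $1/2$, stay. Otherwise draw $z\sim B$ and move to $x+z$ if the coin accepts there. The chain is reversible for μ, and its spectrum lies in $[0,1]$.

Let $E_1,E_2$ be disjoint sets outside Λ, with μ-masses $m_1,m_2$. The stationary flow from $E_1$ to $E_2$ is $\frac12|f|\langle\varphi,B\rangle$, where

$$\varphi(z)=\sum_{x\in E_1,\ x+z\in E_2}\mu(x)\mu(x+z).$$

By (8) and (9), $\mu(x)\le MA(x-y_1)$. Hence $\varphi\le M^2A*A$, and so $B\ge M^{-2}\varphi*(B_01_S)$.

The function $B_01_S$ is positive definite, being a product of two such functions. Its Fourier transform equals $B_0(S)$ on characters trivial on S. Keeping only those characters gives

$$\langle\varphi,\varphi*(B_01_S)\rangle\ge\frac{B_0(S)}D\sum_{c\in V/S}\varphi(c)^2\ge\frac{\tau^8(m_1m_2)^2}{R^2D},$$

because φ has mass $m_1m_2$ and is supported on at most $R^2$ cosets. The flow is therefore at least $\pi\tau^8(m_1m_2)^2/(2M^2R^2)$.

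Let h be the density after i steps. Then $0\le h\le M$, and the spectral theorem bounds its Dirichlet form by $M^2/i$. Suppose the total variation distance from μ exceeds ζ. Then $\{h\ge1+\zeta/2\}\setminus\Lambda$ and $\{h\le1-\zeta/2\}\setminus\Lambda$ both have mass at least $\zeta/(4M)$. The Dirichlet form is at least $\zeta^2$ times the flow between them. This is impossible once $i=\mathrm{poly}(\tau^{-1},\zeta^{-1})$ is large enough. We thus have a sampler with error ζ.

*The basis.* Apply Theorem 1.3 with $\eta=1$ and $K=1/(\lambda\pi^2)$. Its number of calls and its success bound do not depend on ζ or $\zeta'$, and the chain length does not depend on $\zeta'$. Choose ζ first, and then $\zeta'$ and the rejection caps, so that the total error is at most half that success bound.

We obtain T with $\operatorname{dist}(S,T)=O(L)$. Extend $U=T\cap T^\perp$ to a Lagrangian $S_1$. By Lemma 2.2, $[S:S\cap S_1]\le D/|U\cap S|=jD/|U|\le e^{O(L)}$. □

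## 6 Sparse truncation and additive-error learners

Fix a Lagrangian $S_1$ and one vector $s_1$ of its basis. Label the basis by $z\in V/S_1$, with $|z\rangle=W_{y_z}s_1$ for chosen representatives $y_z$. By Lemma 2.1, a stabilizer s with $\kappa=[S:S\cap S_1]$ is supported on a coset of $(S+S_1)/S_1$. It has κ nonzero amplitudes, each of modulus $\kappa^{-1/2}$.

Call a set Z of labels *β-complete* if it contains every z with $\rho_{zz}\ge\beta$. The outcomes of $O(\beta^{-1}\log(2/\beta))$ basis measurements form such a set with probability at least $3/4$. If $P'$ projects onto any set of basis vectors outside a β-complete set, the triangle inequality gives

$$\|\rho^{1/2}P's\|\le\sqrt{\kappa\beta}. \tag{10}$$

*Proof of Theorem 1.2.* In part (a) we may assume $F\ge\varepsilon$ and set $\tau=\varepsilon$, since otherwise every output is correct.

One run applies Proposition 5.1 and samples a set Z for $\beta=\varepsilon^2/(100\kappa_0)$. Let P project onto the span of Z. The run then forms a Hermitian estimate $\widehat\rho$ of $P\rho P$, supported on that span, with operator-norm error at most $\varepsilon/10$. This takes polynomial time. Indeed, each $|z'\rangle\langle z|$ is a uniform average of Weyl operators with known phases, so each entry can be estimated by measuring random Weyl operators.

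Repeat the run polynomially many times, and make all matrix estimates simultaneously accurate with probability at least $1-\delta/3$. Fix an optimizer s. Except with probability $\delta/3$, some run has $[S:S\cap S_1]\le\kappa_0$ and a β-complete Z. In that run, (10) gives

$$|\langle t|\rho|t\rangle-\langle t|\widehat\rho|t\rangle|\le2\sqrt{\kappa_0\beta}+\varepsilon/10=3\varepsilon/10 \tag{11}$$

for every stabilizer t with at most $\kappa_0$ nonzero amplitudes.

*(a)* Output a top eigenvector, within the span of its set Z, of the matrix $\widehat\rho$ with the largest top eigenvalue over all runs. That eigenvalue is at least $F-3\varepsilon/10$. The true overlap is therefore at least $F-4\varepsilon/10$.

*(b)* In each run also sample a set $Z_0$ for $\beta_0=\tau/(16\kappa_0)$, and require it to be $\beta_0$-complete in the favorable run. Note that $|Z_0|=e^{O(L)}$.

Let E be the support of s. We claim that E is the smallest coset containing $E\cap Z_0$. A coset of a subgroup $T/S_1$ spans a code of the isotropic group $T^\perp$. If $E\cap Z_0$ were empty or lay in a proper subcoset of E, Lemma 2.1 and optimality would bound the contribution of that subcoset to $\|\rho^{1/2}s\|$ by $\sqrt{F/2}$. With (10),

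$$\sqrt F\le\sqrt{F/2}+\sqrt{\kappa_0\beta_0}\le\big(2^{-1/2}+\tfrac14\big)\sqrt F<\sqrt F,$$

a contradiction.

Enumerate the cosets of size at most $\kappa_0$ generated by elements of $Z_0$, adding one new generator at a time. Each addition multiplies the size by at least p, so there are at most $\log_p\kappa_0$ additions. Each coset spans a code of an isotropic group U with $|U^\perp/U|\le\kappa_0^2$. In the same way, enumerate the Lagrangians between U and $U^\perp$, and list their basis states inside the code.

The list has size $\exp(O(L+L^2/\log p))$. In the favorable run it contains s. Every listed state has at most $\kappa_0$ nonzero amplitudes, which can be computed explicitly. Keep the state with the largest score $\langle t|\widehat\rho|t\rangle$. By (11), the favorable run keeps a state of overlap at least $F-6\varepsilon/10$.

Finally, estimate the overlap of each run's kept state to within $\varepsilon/10$ on fresh copies, with total failure probability $\delta/3$. Return the best one. Only the classical enumeration is superpolynomial. □

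## 7 Coherent conditioning and the exponent two

The coarse basis lets us sample a level set of χ almost uniformly. This removes the polynomial losses of Section 5.

**Proposition 7.1 (A code with quadratic loss).** *Fix $0<\xi\le1$. A procedure of time $\mathrm{poly}_\xi(\log D,\tau^{-1})$ outputs an isotropic subgroup U. For each s with $\langle s|\rho|s\rangle\ge\tau$, with probability at least $1/\mathrm{poly}_\xi(\log D,\tau^{-1})$,*

$$[U:U\cap S]^2\,\frac D{|U|}\le C_\xi\,\tau^{-2-\xi}.$$

*Proof.* Obtain $S_1$ from Proposition 5.1 and a β-complete set Z for $\beta=(\tau/2\kappa_0)^2$. Let $E=\{x\in V:x\bmod S_1\in Z-Z\}$. This is an explicit union of at most $|Z|^2$ cosets of $S_1$. We can test membership in E and sample it uniformly.

Write $|s\rangle\langle s|=D^{-1}\sum_{x\in S}\lambda_xW_x$. The terms with $x\notin E$ produce exactly those matrix entries of $|s\rangle\langle s|$ whose label difference lies outside $Z-Z$. At most $\kappa^2$ of these entries are nonzero, each of modulus $1/\kappa$. Each has an index outside Z, so the matching entry of ρ has modulus at most $\sqrt\beta$. Their total contribution to $\langle s|\rho|s\rangle$ is at most $\kappa\sqrt\beta\le\tau/2$. Therefore

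$$\sum_{x\in S\cap E}|\chi(x)|\ge\tau D/2.$$

Values at most $\tau/4$ contribute at most $\tau D/4$. Put $m=\lceil\log_2(4/\tau)\rceil$. For some $\theta\in\{2^{-1},\dots,2^{-m}\}$, at least $\tau D/(8\theta m)$ points of $S\cap E$ have $\theta<|\chi(x)|\le2\theta$. Guess θ uniformly.

Repeated measurement of $W_x$ estimates $\chi(x)$. Up to negligible error, this gives a coin for a weight f such that:

- $f=0$ outside E and wherever $|\chi|<\theta/2$;
- $f\ge1/2$ on E wherever $|\chi|>\theta$.

By (2), $|f|\le4D/\theta^2$. Also $f(S)\ge\tau D/(16\theta m)$. The threshold θ cancels:

$$e^{k(f,S)}\le\frac{|f|\,D}{f(S)^2}\le\frac{1024\,m^2}{\tau^2}.$$

Rejection from the uniform law on E samples $\mu_f$ in polynomial time. Apply Theorem 1.3 with $\eta=\xi/3$, and return $U=T\cap T^\perp$. Lemma 2.2 gives the bound. □

*Proof of Theorem 1.1.* Assume $\eta\le1$ and put $\xi=\eta/4$.

**One run.** Maintain a product Q of code projectors, initially the identity. Copies of $\sigma=Q\rho Q^\dagger/\operatorname{Tr}(Q\rho Q^\dagger)$ are prepared by postselection, with a polynomial cap on the attempts. Perform $\lceil2/\xi\rceil$ stages:

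1. Guess a power of two $\tau'\in[\tau/2,1]$. Apply Proposition 7.1 to σ with parameter $\tau'$, obtaining U.
2. Measure U on a copy of σ. If Π is the observed code projector, replace Q by $\Pi Q$.
3. Extend U to a Lagrangian. Measure a copy of the new σ in its basis, obtaining t. Record the normalized vector $Q^\dagger t$.

By Lemma 2.1, each recorded vector is a stabilizer state, even when the projectors do not commute. Since $\|Q^\dagger t\|\le1$, its overlap with ρ is at least $\langle t|Q\rho Q^\dagger|t\rangle$. Recorded states are kept if a run later aborts.

**A potential for conditioning.** Define

$$w_Q=\operatorname{Tr}(Q\rho Q^\dagger),\qquad F_Q=\max_t\langle t|Q\rho Q^\dagger|t\rangle,\qquad v_Q=F_Q^2/w_Q\le1,$$

with the maximum over stabilizers t. Initially $v_Q=F^2$.

Suppose a stage begins with $v_Q\ge F^2$. Then $w_Q\ge v_Q\ge\tau^2$, so postselection is efficient. The optimum for σ is $F'=F_Q/w_Q\ge\sqrt{v_Q}\ge F$. Let s attain it. With inverse-polynomial probability, the guess satisfies $F'/2<\tau'\le F'$ and step 1 gives

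$$j^2\kappa\le CF'^{-2}F^{-\xi},\qquad j=[U:U\cap S],\quad \kappa=D/|U|, \tag{12}$$

where C depends only on ξ.

By Lemma 2.1, $s=j^{-1/2}\sum_{i=1}^js_i$, with stabilizers $s_i$ in distinct codes of U. The triangle inequality for $\|\sigma^{1/2}\cdot\|$ gives an i with $\langle s_i|\sigma|s_i\rangle\ge F'/j$. Let Π be its code projector. Step 2 observes Π with probability $w=\operatorname{Tr}(\Pi\sigma)\ge F'/j$, which is inverse-polynomial. For this outcome,

$$w_{\Pi Q}=w\,w_Q,\qquad F_{\Pi Q}\ge F_Q/j.$$

There are two cases.

*If $j^2w\ge F^\xi/2$, the run can finish.* The code has dimension κ, so some outcome t in step 3 has probability at least $1/\kappa$. By (12) this probability is inverse-polynomial, and the state recorded for t has overlap at least

$$\frac{w\,w_Q}\kappa\ge\frac{j^2w\cdot w_QF'^2\cdot F^\xi}C=\frac{j^2w\cdot v_Q\cdot F^\xi}C\ge\frac{F^{2+2\xi}}{2C}.$$

*If $j^2w<F^\xi/2$, the potential grows.* In this case

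$$v_{\Pi Q}\ge\frac{v_Q}{j^2w}>2F^{-\xi}v_Q.$$

Since $v_Q\le1$, the second case cannot occur in all $\lceil2/\xi\rceil$ stages. The number of stages is constant. Hence, with inverse-polynomial probability, a run records a state of overlap at least $cF^{2+\eta/2}$, where $c\in(0,1)$ depends only on η.

**Repetition and validation.** Repeat the run polynomially many times, so that such a state is recorded except with probability $\delta/3$. Put $F_0=(c/2)^{2/\eta}$. Add to the list the output of Theorem 1.2(b) with promise $F_0$, accuracy $F_0/200$ and failure probability $\delta/3$. This takes polynomial time because $F_0$ is a constant.

On fresh copies, estimate every candidate's overlap to within $\min(c\tau^{2+\eta/2}/4,\ F_0/400)$, with total failure probability $\delta/3$. Return a candidate with the largest estimate.

If $F\le F_0$, the output has overlap at least $(c/2)F^{2+\eta/2}\ge F^{2+\eta}$.

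If $F>F_0$, the output has overlap at least $F-F_0/100$. For $F\le0.99$ this is at least $F^2$. For $F>0.99$, Lemma 2.1 shows that any stabilizer other than an optimizer s has squared inner product at most $1/2$ with s. Its overlap with ρ is then at most $(2^{-1/2}+0.1)^2<0.66$. So the output is s itself, with overlap $F\ge F^{2+\eta}$. □

## 8 Scope, attribution and verification

The mixed overlap law and the selection of an observed eigenvalue are taken from [1], the four-square measurement idea from [13], and amplification by conditioning from [2].

Lemma 3.1 is an auxiliary variant of the entropic theorems of [6, 7]. Its last step is a form of the entropic Balog–Szemerédi–Gowers argument [9]. Green and Peluse [16] use a similar symmetry between two variables and their sum. The boost plays the role of bucketing in [4].

The exponent $2+\eta$ rests on three further steps. Lemmas 4.1 and 4.2 charge each displacement of the subgroup to an almost equal decrease in $k(f,S)$. Proposition 7.1 produces a sampleable weight for which $e^{k(f,S)}$ is at most $\tau^{-2}$ up to logarithmic factors. The potential $F_Q^2/w_Q$ carries this exponent through conditioning.

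We do not prove that the exponent 2 is optimal. A heuristic suggests that it is a natural barrier. A stabilizer planted with overlap F in a Haar-random state contributes Weyl coefficients of size F, against a background of size $D^{-1/2}$. These are indistinguishable individually once $F^2$ falls to the trivial overlap $1/D$.

The polynomial degrees are large, and they grow rapidly as η decreases. Our copy bounds are polynomial in $\log D$, so at fixed τ they do not match the nearly linear, p-independent copy bound of [1]. For small p, the proper additive-error learner remains quasipolynomial in $1/\tau$.

All proofs are analytic, and no step relies on a numerical computation.
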